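# The Intersection Theory of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armenta and Jodoin attached to every feed-forward architecture $Q$ a moduli space of quiver representations and computed its dimension $D$. We ask what its *degree* counts, and we show that it counts the neural networks that fit $D$ samples.

We consider weight-normalized networks with one output and no biases. Their activations are real analytic and commute with scalars of modulus one, as $\tanh$ does over $\mathbb R$. We impose a non-degeneracy condition, which for bounded activations can always be achieved by a teleportation. Over $\mathbb C$, with average pooling over at least two patches, a generic labeled data set of size $D$ is fitted by at least $\deg Q$ non-isomorphic networks, and this bound is optimal for every $Q$. For wide perceptrons with $L$ hidden layers it equals $L^{(1+o(1))D}$. Over $\mathbb R$, with or without pooling, the number of fits is congruent to $\deg Q$ modulo 2. An odd degree therefore makes the memory capacity exactly $D$, and it yields a ham sandwich theorem for decision boundaries. Finally, no homogeneous learning rule can choose a fit continuously once the number of samples exceeds the largest fan-in.

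## 1 Introduction

Neural networks are routinely trained until they reproduce their training labels. Fitting labels means solving equations in the weights, and with as many equations as unknowns one expects finitely many solutions. For polynomial equations, Bézout's theorem says how many. The equations of a neural network are usually transcendental, and it is not clear that the architecture says anything about the number of their solutions.

Armenta and Jodoin (2021) describe the weights of a network as a thin representation of a quiver $Q$. The isomorphism classes of these representations form a moduli space, whose dimension $D$ is the number of edges minus the number of hidden vertices. They suggest that $D$ measures capacity. Their space has natural coordinates, the products $W^\gamma$ of the weights along the paths $\gamma$ from an input to the output. It therefore has a second basic invariant, and we ask:

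> *What does the degree of the moduli space count?*

Our answer starts from two observations.

1. The data representation of Armenta and Jodoin writes the prediction on a sample as $\sum_\gamma\lambda^\gamma W^\gamma$. Here $\lambda^\gamma$ is the input coordinate at the start of $\gamma$ times the quotients $f_v(z_v)/z_v$ along $\gamma$. A labeled sample thus cuts the moduli space by a hyperplane whose coefficients move with the point.
2. If the activations commute with scalars of modulus one, this motion does not change the cohomology class of the cut.

Our contributions are the following.

1. We prove a Bézout theorem for neural networks. Over $\mathbb C$, the networks that fit $D$ generic samples, counted with signs, number exactly $\deg Q$. Over $\mathbb R$ the same holds modulo 2 (Theorem 5.3).
2. We deduce that the memory capacity of normalized networks is exactly $D$, for every quiver over $\mathbb C$ and for every quiver of odd degree over $\mathbb R$ (Corollary 5.4). We also obtain a ham sandwich theorem (Corollary 5.5).
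3. We prove that $\deg Q$ is the best possible lower bound on the number of complex fits, for every quiver (Theorem 6.2).
4. For real perceptrons with two hidden layers, we prove that odd degree is necessary as well as sufficient for the capacity theorem (Theorem 6.3).
5. We prove that a fit cannot be chosen continuously and homogeneously in the labels when there are more samples than the largest fan-in (Theorem 7.2).

## 2 Previous work

Armenta, Brüstle, Hassoun and Reineke (2022) construct the path coordinates and a smooth model of the moduli space, on which we work. Jeffreys and Lau (2021) formulate learning over framed quiver moduli. Leblanc et al. (2024) and Armenta (2026) study the representations that a fixed network induces from its inputs. In contrast, we fix the data and count the networks.

Degrees have entered deep learning through algebraic models. Mehta et al. (2022) bound the number of critical points of deep linear networks, and Kubjas et al. (2024) study the learning degree of polynomial networks. Those counts require polynomial equations. Ours is a lower bound that does not depend on the activations, which may be transcendental. Cooper (2021) shows that the set of fits of a smooth network is generically a manifold of the expected dimension. We count its points when that dimension is zero.

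For one hidden layer with $d$ inputs and $m$ neurons, Madden and Thrampoulidis (2024) place the memory capacity between $\lfloor md/2\rfloor$ and $m(d+2)$. Madden (2024) treats deeper networks, again up to constant factors. Their class of activations is much wider than ours, while for normalized networks we obtain exact values.

Several of our tools are known. Reineke (2008) describes framed quiver moduli as towers of Grassmann bundles. The count of flows in Section 4 is the volume formula for flow polytopes due to Postnikov and Stanley; see Baldoni and Vergne (2008). Forcing zeros of odd maps by mod 2 cohomology goes back to Hopf (1941) and Stiefel (1941), and the passage to bisections to Stone and Tukey (1942). Dimension counts like Lemma 5.1 are used by Sontag (1997). The linear networks with sample-dependent gates in Section 6 are those of Saxe et al. (2022).

Kainen et al. (1999) prove, by geometric arguments in normed spaces, that best approximation by shallow networks is not continuous. Our obstruction concerns finite data sets and gives an explicit threshold for every architecture.

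## 3 Preliminaries of Normalized Networks

Throughout, $K$ is $\mathbb R$ or $\mathbb C$, $\kappa=\dim_{\mathbb R}K$, and $S=\{\sigma\in K:|\sigma|=1\}$.

**Definition 3.1.** A **network quiver** $Q$ is a finite connected quiver with at least one edge, no oriented cycles, no multiple edges, and exactly one sink $o$, the **output vertex**. Its $d$ sources are the **input vertices**. The other vertices form the set $H$ of **hidden vertices**.

We write $\mathcal E$ for the set of edges, $s(\epsilon)$ and $t(\epsilon)$ for the source and target of an edge, and $\zeta_v$ for the set of edges with target $v$. The **fan-in** of $v$ is $n_v=\#\zeta_v$. We put
$$D=\#\mathcal E-\#H .$$

**Definition 3.2** (Armenta and Jodoin, 2021). A **neural network** $(W,f)$ consists of weights $W\in K^{\mathcal E}$ and an **activation architecture** $f=(f_v:K\to K)_{v\in H}$. On an input $x\in K^d$, put $a_v=x_v$ at input vertices, and then
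$$z_v=\sum_{\epsilon\in\zeta_v}W_\epsilon\,a_{s(\epsilon)}\quad(v\in H\cup\{o\}),\qquad a_v=f_v(z_v)\quad(v\in H).$$
The **network function** is $\Psi(W,f)(x)=z_o$.

A **change of basis** $\tau\in(K^*)^H$, extended by $1$ on the other vertices, acts by
$$(\tau\cdot W)_\epsilon=\tau_{t(\epsilon)}W_\epsilon\,\tau_{s(\epsilon)}^{-1},\qquad(\tau\cdot f)_v(z)=\tau_vf_v(z/\tau_v).\tag{1}$$
It multiplies $z_v$ and $a_v$ by $\tau_v$, so it preserves the network function (Armenta and Jodoin, 2021, Theorem 4.13). The two networks are called **isomorphic**, and the second is a **teleportation** of the first.

**Definition 3.3.** An activation is **equivariant** if $f_v(\sigma z)=\sigma f_v(z)$ for all $\sigma\in S$. The weights are **normalized** if $\sum_{\epsilon\in\zeta_v}|W_\epsilon|^2=1$ for every hidden vertex $v$. The output weights are unconstrained.

Over $\mathbb R$, equivariant means odd. Over $\mathbb C$, a standard example is the amplitude–phase activation $\tanh(|z|)\,z/|z|$ (Hirose, 2012). Equivariant activations give $\Psi(W,f)(\sigma x)=\sigma\Psi(W,f)(x)$, and every $a_v$ vanishes at $x=0$.

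Suppose that every hidden vertex has a non-zero incoming weight. Choosing $\tau_v>0$ in topological order, we can normalize $W$. The same induction shows that a change of basis between normalized weights lies in $S^H$. We may therefore define the **moduli space** as
$$\mathcal M=\{\text{normalized }W\}/S^H .$$
It is a manifold of real dimension $\kappa D$. Over $\mathbb C$ it is the smooth moduli space of Armenta et al. (2022), which contains that of Armenta and Jodoin as a dense open subset. Since $S^H$ fixes every equivariant $f$, the points of $\mathcal M$ are exactly the isomorphism classes of normalized networks with activation architecture $f$.

Two identical neurons can cancel each other, and we must exclude cancellations of this kind.

**Definition 3.4.** An activation architecture $f$ is **admissible** if its activations are real analytic and equivariant, and $\Psi(W,f)$ is not identically zero for any normalized $W$ with a non-zero output weight.

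**Lemma 3.5.** *Let every $f_v$ be real analytic, equivariant, bounded and not identically zero. Then $\tau\cdot f$ is admissible for some positive change of basis $\tau$.*

**Proof.** We choose the $\tau_v$ in topological order, maintaining the following property. For every normalized $W$, the functions $a_u$ of $(W,\tau\cdot f)$ are linearly independent, where $u$ runs over the input vertices and the hidden vertices treated so far. This holds at the start, and at the end it gives admissibility.

Let $v$ be the next vertex and let $A_W$ be the span of these functions. They vanish at $0$, and by analyticity they are independent on the closed unit ball $U$. The weights on which they depend range over a compact set. Hence there is a constant $C$, independent of $W$, such that
$$|g(x)|\le C\,|x|\,\sup_U|g|\qquad(g\in A_W,\ x\in U).\tag{2}$$
Choose $t>0$ with $f_v(t)\ne0$, and $r\in(0,1]$ with $Cr\sup|f_v|<|f_v(t)|$. The function $z_v$ is a non-zero element of $A_W$. By analyticity and compactness there is $\eta>0$ with $\max_{|x|\le r}|z_v(x)|\ge\eta$ for all normalized $W$.

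Put $\tau_v=\eta/t$. Since $z_v(0)=0$, some $x$ with $|x|\le r$ has $|z_v(x)|=\tau_vt$. At this point
$$|a_v(x)|=\tau_v|f_v(t)|>Cr\,\tau_v\sup|f_v|\ge C|x|\sup_U|a_v| .$$
So $a_v\notin A_W$, by (2). ∎

**Definition 3.6.** Fix $p\ge1$. A **sample** is a tuple $X=(x^1,\dots,x^p)$ of **patches** $x^j\in K^d$, and the prediction on it is
$$\Psi(W,f)(X)=\frac1p\sum_{j=1}^p\Psi(W,f)(x^j).$$
A **data set** $\mathbf X=(X_1,\dots,X_N)$ defines the map
$$F_{\mathbf X}:\mathcal M\to K^N,\qquad F_{\mathbf X}[W]=\big(\Psi(W,f)(X_i)\big)_{i=1}^N .$$
A **fit** of the labels $y\in K^N$ is a point of $F_{\mathbf X}^{-1}(y)$.

The case $p=1$ is the usual forward pass. The case $p\ge2$ is a network applied to disjoint patches and followed by global average pooling.

## 4 The Degree of the Moduli Space

**Definition 4.1.** A **flow** on $Q$ is a map $\phi:\mathcal E\to\mathbb Z_{\ge0}$ that vanishes on the edges leaving input vertices and satisfies
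$$\sum_{s(\epsilon)=v}\phi_\epsilon-\sum_{t(\epsilon)=v}\phi_\epsilon=n_v-1\qquad\text{for all }v\in H .$$
The **degree** $\deg Q$ is the number of flows.

Every hidden vertex can send its $n_v-1$ units along a path to $o$, so $\deg Q\ge1$. By the Postnikov–Stanley formula, $\deg Q$ is the normalized volume of the polytope of unit flows from the inputs to the output. This is the degree of the moduli space in path coordinates, which explains the name. We now prove the cohomological form of this fact that we need.

Let $P$ be the set of normalized weights whose output weights also have norm one. It is a product of spheres. The group $T=S^{H\cup\{o\}}$ acts on $P$ by (1). The action is free: if $\tau$ fixes $W$ and equals $1$ at the parents of $v$, then a non-zero weight entering $v$ forces $\tau_v=1$. Thus
$$B=P/T$$
is a closed real analytic manifold of dimension $\kappa\sum_{v\in H\cup\{o\}}(n_v-1)=\kappa(D-1)$. It parametrizes the points of $\mathcal M$ with non-zero output weights, up to scaling of those weights.

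For each vertex $v$, let $\mathcal L_v$ be the $K$-line bundle on $B$ whose sections are the functions $g:P\to K$ with $g(\tau\cdot W)=\tau_vg(W)$. It is trivial for input vertices. For continuous equivariant activations, **the prediction on any sample is a section of $\mathcal L_o$**.

We use cohomology with coefficients in $\mathbb Z$ if $K=\mathbb C$ and in $\mathbb Z/2$ if $K=\mathbb R$. Let $\xi_v\in H^\kappa(B)$ be the Euler class of $\mathcal L_v$, that is, its first Chern or Stiefel–Whitney class.

**Theorem 4.2.** *For every non-input vertex $v$,*
$$\prod_{\epsilon\in\zeta_v}(\xi_v-\xi_{s(\epsilon)})=0.\tag{3}$$
*Moreover $\int_B\xi_o^{D-1}=\deg Q$ in the coefficient ring.*

**Proof.** The weight $W_\epsilon$ is a section of $\mathcal L_{t(\epsilon)}\otimes\mathcal L_{s(\epsilon)}^*$. The weights entering $v$ have no common zero, which gives (3).

List the non-input vertices in topological order. Define $B_j$ like $B$, using only the weights entering the first $j$ of them. If $v$ is the $j$-th vertex, then (1) identifies $\pi:B_j\to B_{j-1}$ with the bundle of lines in $\bigoplus_{\epsilon\in\zeta_v}\mathcal L_{s(\epsilon)}^*$, and $\mathcal L_v$ with its bundle $\mathcal O(1)$. Over $\mathbb C$, this makes $B$ a connected complex manifold on which the $W_\epsilon$ are holomorphic sections. We use its complex orientation.

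Integration along the fibre sends $\xi_v^k$ to $0$ for $k<n_v-1$ and to $1$ for $k=n_v-1$. For larger $k$, relation (3) gives the recurrence satisfied by the complete symmetric polynomials in the $\xi_{s(\epsilon)}$. Therefore
$$\pi_*\xi_v^k=\sum\ \prod_{\epsilon\in\zeta_v}\xi_{s(\epsilon)}^{\phi_\epsilon},$$
where the sum is over the non-negative integers $(\phi_\epsilon)_{\epsilon\in\zeta_v}$ with total $k-(n_v-1)$.

Apply this to $\xi_o^{D-1}$, one vertex at a time, in reverse order. When a hidden vertex $v$ is reached, the exponent of $\xi_v$ in each term is $\sum_{s(\epsilon)=v}\phi_\epsilon$. So the formula imposes the flow equation at $v$. A term vanishes if $\phi$ is positive on an edge leaving an input vertex, and every other term equals $1$. The condition imposed at $o$ is
$$\sum_{\epsilon\in\zeta_o}\phi_\epsilon=D-n_o=\sum_{v\in H}(n_v-1),$$
which is the sum of the flow equations. Hence the surviving terms are exactly the flows. ∎

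### 4.1 Consequences

**Consequence 1.** If every hidden vertex has one outgoing edge, then $\deg Q=1$. This includes all networks with one hidden layer. In the perceptron with widths $d,n,m,1$, each vertex of the first hidden layer distributes $d-1$ units among $m$ edges, and the rest of the flow is determined. So
$$D=n(d+m-1),\qquad\deg Q=\binom{d+m-2}{d-1}^{n}.\tag{4}$$
For one input, $h$ hidden vertices and all possible forward edges, $\deg Q$ is the product of Catalan numbers $C_1\cdots C_{h-1}$, by Zeilberger (1999).

**Consequence 2.** Depth makes the degree exponential in the dimension.

**Corollary 4.3.** *Let $Q$ be the perceptron with $w$ inputs and $L$ hidden layers of width $w$. For fixed $L$ and $w\to\infty$,*
$$\log\deg Q=D\log L+O(w\log w).$$

**Proof.** A flow is determined by its matrices between hidden layers $\ell$ and $\ell+1$, for $1\le\ell<L$. The $\ell$-th matrix has total $\ell w(w-1)$. Let $M_\ell$ be the number of non-negative integer $w\times w$ matrices with this total, so that $\deg Q\le\prod_\ell M_\ell$.

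Conversely, we get a flow whenever all row and column sums of the $\ell$-th matrix equal $\ell(w-1)$. The number of matrices with margins $\mu,\nu$ is $\sum_\lambda K_{\lambda\mu}K_{\lambda\nu}$, by the RSK correspondence. The Kostka number $K_{\lambda\mu}$ does not decrease when $\mu$ goes down in dominance order. So constant margins are the most frequent among the $e^{O(w\log w)}$ possible ones, and $\deg Q\ge e^{-O(w\log w)}\prod_\ell M_\ell$.

Stirling's formula gives
$$\log M_\ell=w^2\big((\ell+1)\log(\ell+1)-\ell\log\ell\big)+O(w).$$
The main terms telescope to $w^2L\log L$, and $D=Lw^2+O(w)$. ∎

## 5 Counting the Networks that Fit a Data Set

A data set is **detecting** if $F_{\mathbf X}$ has no zero on $P$. We first show that $D$ generic samples are detecting. We use the fact that a real analytic subset of a manifold is a countable union of submanifolds (Bierstone and Milman, 1988). Its dimension is the largest of their dimensions.

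**Lemma 5.1.** *Let $G:P\times\mathbb R^m\to K$ be real analytic, with $G(\tau\cdot W,\omega)=\tau_oG(W,\omega)$ for $\tau\in T$. Suppose that, for every $W$, the zero set of $G(W,\cdot)$ has codimension at least $\kappa$. Then, for all $(\omega_1,\dots,\omega_D)$ outside a closed null set, the functions $G(\cdot,\omega_i)$ have no common zero.*

**Proof.** The $D$ equations define an analytic subset $Z\subset B\times\mathbb R^{mD}$. Its projection to $\mathbb R^{mD}$ is closed because $B$ is compact.

Let $Y\subset Z$ be a submanifold. Near a point where $Y\to B$ has maximal rank, the fibre is a submanifold of dimension at least $\dim Y-\kappa(D-1)$. This fibre lies in a product of $D$ sets of dimension at most $m-\kappa$. Hence $\dim Y\le mD-\kappa$, and the projection of $Y$ is null. Countably many such $Y$ cover $Z$. ∎

**Lemma 5.2.** *Let $f$ be admissible and $p\ge\kappa$. Every data set of size $D$ outside a closed null set is detecting.*

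**Proof.** We check the hypothesis of Lemma 5.1. Fix $W\in P$ and let $g=\Psi(W,f)$. The function $X\mapsto\sum_jg(x^j)$ is analytic and not identically zero. This is enough over $\mathbb R$.

Over $\mathbb C$, write this function as $g(x)+g_1(X')$, where $x$ is the first patch and $X'$ consists of the others. Neither $g$ nor $g_1$ is identically zero. Suppose that the sum vanishes on a real hypersurface $Y$. The set $\{g=0\}\times\{g_1=0\}$ has codimension at least two, so $g(x)\ne0$ at some point of $Y$.

At that point, the derivative of the sum along the rotation $x\mapsto e^{it}x$ is $ig(x)\ne0$. The rotation is therefore transverse to $Y$, and the rotated copies of $Y$ cover an open set. On this open set $|g(x)|^2=|g_1(X')|^2$. By analyticity the equality holds everywhere. Taking $X'=0$ gives $g=0$, a contradiction. ∎

We can now state our main result.

**Theorem 5.3.** *Let $Q$ be any network quiver, $f$ an admissible activation architecture, and $p\ge\kappa$. For every data set $\mathbf X$ of size $D$ outside a closed null set, the following hold.*

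1. *If $K=\mathbb C$, every label vector has a fit. Almost every label vector has finitely many fits, and at least $\deg Q$ of them. Counted with signs, their number is exactly $\deg Q$.*
2. *If $K=\mathbb R$, almost every label vector has finitely many fits, and their number is congruent to $\deg Q$ modulo 2. If $\deg Q$ is odd, every label vector has a fit.*

**Proof.** By Lemma 5.2 we may assume that $\mathbf X$ is detecting. The $D$ predictions are then sections of $\mathcal L_o$ with no common zero. They define a smooth map
$$\bar F:B\to\mathbb P(K^D)$$
between closed manifolds of equal dimension, with $\bar F^*\mathcal O(1)\cong\mathcal L_o$. Let $\theta$ be the Euler class of $\mathcal O(1)$. By Theorem 4.2, the topological degree of $\bar F$ is
$$\int_B\bar F^*\theta^{D-1}=\int_B\xi_o^{D-1}=\deg Q ,$$
read modulo 2 over $\mathbb R$.

Let $y\ne0$. If $W\in P$ represents a point of $\bar F^{-1}[y]$, then $F_{\mathbf X}[W]=cy$ with $c\ne0$. Dividing the output weights by $c$ gives a fit of $y$, which does not depend on the representative. Conversely, a fit of $y$ has non-zero output weights, and normalizing them gives a point of $\bar F^{-1}[y]$. These two constructions are inverse to each other.

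By Sard's theorem almost every $[y]$ is a regular value. Its preimage is finite. Counted with the signs of the Jacobian over $\mathbb C$, or modulo 2 over $\mathbb R$, it gives the degree of $\bar F$. A map of non-zero degree is surjective. Finally, $y=0$ is fitted by zero output weights. ∎

For the perceptrons of Corollary 4.3 with $L\ge2$, the theorem gives at least $L^{(1+o(1))D}$ complex fits. Relabelings of neurons cannot account for this number, since there are only $(w!)^L$ of them.

### 5.1 Consequences

**Consequence 1.** The **normalized capacity** of $(Q,f,p)$ is the largest $N$ such that $F_{\mathbf X}$ is surjective for almost every data set of size $N$. The next result gives a precise form to the suggestion of Armenta and Jodoin.

**Corollary 5.4.** *Let $f$ be admissible and $p\ge\kappa$. If $K=\mathbb C$, or if $\deg Q$ is odd, the normalized capacity equals the dimension $D$ of the moduli space.*

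**Proof.** Theorem 5.3 gives the lower bound. For $N>D$ the image of the smooth map $F_{\mathbf X}$ is null, because $\mathcal M$ has dimension $\kappa D$. ∎

By Lemma 3.5 and invariance under teleportation, ordinary $\tanh$ networks over a quiver of odd degree interpolate arbitrary labels on $\#\mathcal E-\#H$ generic points. For one hidden layer this number is $md$. For widths $784,n,129,1$ it is $912n$, since $\binom{911}{128}$ is odd by Lucas' theorem.

**Consequence 2.** Decision boundaries satisfy a ham sandwich theorem.

**Corollary 5.5.** *Let $K=\mathbb R$, let $f$ be admissible and let $\deg Q$ be odd. For any $D-1$ finite, absolutely continuous measures $\mu_i$ on $\mathbb R^d$, there is $W\in P$ such that*
$$\mu_i\{\Psi(W,f)>0\}=\mu_i\{\Psi(W,f)<0\}=\tfrac12\mu_i(\mathbb R^d)\quad\text{for all }i.$$
*The number $D-1$ cannot be increased.*

**Proof.** The zero set of $\Psi(W,f)$ is null for every $W\in P$. By dominated convergence, $W\mapsto\int\operatorname{sgn}\Psi(W,f)\,d\mu_i$ is a continuous section of $\mathcal L_o$. These $D-1$ sections have a common zero because $\xi_o^{D-1}\ne0$.

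For the last claim, take a detecting set of $D$ points with $p=1$. By compactness of $P$, there are balls around these points such that every $\Psi(W,f)$ with $W\in P$ has no zero on at least one of them. The uniform measures on these balls cannot all be bisected. ∎

## 6 Sharpness of the Count

We now freeze the moving hyperplanes of the introduction. A **gate** is a family $\lambda=(\lambda_v)$ of scalars indexed by the input and hidden vertices. Consider the network with linear activations $z\mapsto\lambda_vz$, fed with the input coordinates of $\lambda$. Its output is
$$\ell_\lambda(W)=\sum_\gamma\lambda^\gamma W^\gamma ,$$
where $\lambda^\gamma$ is the product of the $\lambda_v$ along $\gamma$. A single non-linear architecture can imitate many gates at once, by treating inputs of different sizes differently.

**Lemma 6.1.** *Let $\lambda_1,\dots,\lambda_M$ be gates. For every $R>1$ there are smooth equivariant activations $f^R$ and inputs $x_i^R$ such that*
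$$R^{-3i}\,\Psi(W,f^R)(x_i^R)\longrightarrow\ell_{\lambda_i}(W)\qquad(R\to\infty)$$
*uniformly on $P$. For large $R$, equality holds on any given compact subset of $P$ where the linear networks have no vanishing hidden pre-activation. Each $f_v^R$ is a $C^1$ limit, on compact sets, of equivariant real polynomial maps.*

**Proof.** Let $C=\max|\lambda_{i,v}|$. Choose a smooth function $\rho_v:[0,\infty)\to K$ that is bounded by $C$, constant near $0$, and equal to $\lambda_{i,v}$ on $[R^{3i-1},R^{3i+1}]$ for each $i$. Put $f_v^R(z)=\rho_v(|z|)z$. Let $x_i^R$ be $R^{3i}$ times the input coordinates of $\lambda_i$.

After division by $R^{3i}$, the forward pass on $x_i^R$ uses the activations $z\mapsto\rho_v(R^{3i}|z|)z$. These equal $\lambda_{i,v}z$ for $1/R\le|z|\le R$, and differ from it by at most $2C/R$ for $|z|\le1/R$. The pre-activations of the linear networks are bounded on $P$, so the first two claims follow by induction on the vertices.

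For the last claim, approximate the smooth function $u\mapsto\rho_v(\sqrt u)$ in $C^1$ by polynomials $q$, and use $q(|z|^2)z$. ∎

**Theorem 6.2.** *Let $K=\mathbb C$ and $p\ge2$. For every network quiver there are an admissible activation architecture and a non-empty open set of labeled data sets of size $D$, each of which has exactly $\deg Q$ fits.*

**Proof.** A path is determined by its vertices, so the monomials $\lambda^\gamma$ are distinct. For $W\in P$, walking backwards from $o$ along non-zero weights produces a path with $W^\gamma\ne0$. Thus $\lambda\mapsto\ell_\lambda(W)$ is a non-zero complex polynomial. By Lemma 5.1 there are gates $\lambda_1,\dots,\lambda_D$, with no zero coordinate, such that the $\ell_{\lambda_i}$ have no common zero on $P$.

These sections define a *holomorphic* map $\Lambda:B\to\mathbb P(\mathbb C^D)$ of degree $\deg Q$. All its Jacobian signs are positive, so every regular value has exactly $\deg Q$ preimages. The hidden pre-activations of the $D$ linear networks are non-zero holomorphic sections. Their zero sets therefore have null image under $\Lambda$. Choose a regular value $[y]$ outside these images, and a compact neighbourhood $U$ of $\Lambda^{-1}[y]$ on which none of these pre-activations vanishes.

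Apply Lemma 6.1 and take the samples $X_i=(x_i^R,0,\dots,0)$. For large $R$ this data set is detecting. After multiplying the $i$-th coordinate by $pR^{-3i}$, the map $\bar F$ equals $\Lambda$ on $U$ and is uniformly close to $\Lambda$ elsewhere. Hence $[y]$ is a regular value of the rescaled map, with exactly $\deg Q$ preimages.

This property survives $C^1$-small perturbations of the map and small perturbations of $y$. We may therefore replace the activations by equivariant polynomial ones, and then move the samples and the labels in an open set. The resulting architecture is admissible because it has a detecting data set. ∎

Over $\mathbb R$, the parity condition is also a true obstruction. We use the following result on bilinear maps, which comes from the constructions of Lam (1968); see Sumi et al. (2017). *If $d-1$ and $m-1$ have a binary digit $1$ in a common position, there is a bilinear map $\mu:\mathbb R^d\times\mathbb R^m\to\mathbb R^{d+m-2}$ with $\mu(a,b)\ne0$ whenever $a\ne0$ and $b\ne0$.*

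**Theorem 6.3.** *Let $K=\mathbb R$ and let $Q$ be the perceptron with widths $d,n,m,1$. The following are equivalent.*

1. *The degree $\deg Q$ is odd.*
2. *The numbers $d-1$ and $m-1$ have no binary digit $1$ in a common position.*
3. *The normalized capacity is $D$ for every admissible $f$ and every $p$.*

**Proof.** Conditions 1 and 2 are equivalent by (4) and Lucas' theorem. They imply condition 3 by Corollary 5.4.

Suppose that condition 2 fails, and let $\mu$ be as above. For a vertex $u$ of the first hidden layer, let $w_u\in\mathbb R^d$ be its incoming weights. Let $b_u\in\mathbb R^m$ consist of the products of the weights along the $m$ paths from $u$ to $o$. On $P$, every $w_u$ is non-zero and some $b_u$ is non-zero. The coordinates of the vectors $\mu(w_u,b_u)$ are therefore $n(d+m-2)=D-n$ linear forms in the $W^\gamma$ with no common zero on $P$. By compactness, all uniformly close functions have no common zero either.

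Each $W^\gamma$ equals $\ell_\lambda$, where $\lambda$ is the indicator function of $\gamma$. Use Lemma 6.1 with a large integer $R$. It gives one odd polynomial architecture $f$ for which all our forms are uniformly approximated by rational linear combinations of evaluations $W\mapsto\Psi(W,f)(x)$.

We may repeat patches, replace $x$ by $-x$, and pad with zero patches. So, for large $p$, each such combination is a positive multiple of the prediction on one sample. We have found a detecting data set of only $D-n$ samples. In particular, $f$ is admissible.

Add $n$ arbitrary samples, and split $F_{\mathbf X}=(F',F'')$ accordingly. There is $\delta>0$ with $|F'|\ge\delta|F''|$ on $P$, for all data sets near this one. By scaling the output weights, the inequality holds on all of $\mathcal M$. Labels with $|y'|<\delta|y''|$ have no fit, so condition 3 fails. ∎

This proof uses many patches. Appendix A gives an example of even degree in which interpolation fails with $p=1$ and $\tanh$ activations.

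## 7 Continuous Learning Rules

So far we have used the top intersection number of $B$. The relations (3) also restrict the ways in which a fit can be chosen.

**Definition 7.1.** A **homogeneous learning rule** for a data set of size $N$ assigns to each $y\in K^N\setminus\{0\}$ a fit of $y$, in such a way that multiplying $y$ by a non-zero scalar only multiplies the output weights by that scalar.

Such a rule takes values in $\mathcal M$, so its continuity is required only up to isomorphism of networks.

**Theorem 7.2.** *Let $Q$ be any network quiver with continuous equivariant activations, over $\mathbb R$ or $\mathbb C$. If a data set of size $N$ has a continuous homogeneous learning rule, then $N\le\max_vn_v$.*

**Proof.** Suppose that $N>n_v$ for all $v$. The rule induces a continuous map $r:\mathbb P(K^N)\to B$. The predictions pull back to $N$ sections of $r^*\mathcal L_o$ with no common zero, and these sections define the identity map of $\mathbb P(K^N)$. Hence $r^*\xi_o=\theta$, the Euler class of $\mathcal O(1)$.

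Write $r^*\xi_v=k_v\theta$, with $k_v$ in the coefficient ring. Then $k_o=1$, and $k_v=0$ at input vertices. Since $n_v\le N-1$, the class $\theta^{n_v}$ freely generates its cohomology group. So (3) gives
$$\prod_{\epsilon\in\zeta_v}(k_v-k_{s(\epsilon)})=0 .$$
Thus every non-input vertex has a parent with the same value of $k$. Walking backwards from $o$, we reach an input vertex with $k=1$, a contradiction. ∎

**Remark 7.3.** The bound is attained on every quiver. Let $v$ have maximal fan-in, and pass $z_v$ unchanged to the output along a path with identity activations. Fix the weights before $v$, with activations that make the functions computed by its parents independent, as in the proof of Lemma 3.5. For suitable data of size $n_v$, fitting is then an invertible linear system in the weights entering $v$. Its solution, with its norm moved to the output weight, is a continuous homogeneous rule.

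### 7.1 Consequences

A complex perceptron with $w$ inputs and $L$ hidden layers of width $w$, under the hypotheses of Theorem 5.3, fits arbitrary labels on about $Lw^2$ generic samples. Yet every homogeneous rule that produces these fits is discontinuous as soon as there are $w+1$ samples. Depth increases the number of samples that can be fitted, but it does not raise this threshold.

### 7.2 Induced inquiries for future research

**Inquiry 1.** Are conditions 1 and 3 of Theorem 6.3 equivalent for every network quiver? We have proved that 1 implies 3 in general. We have the converse only for two hidden layers and for the quiver of Appendix A.

**Inquiry 2.** What replaces Theorem 5.3 for complex networks without pooling? Lemma 5.2 fails there, as Appendix A shows.

## 8 Conclusion and future works

We asked what the degree of the moduli space of a neural network counts. For normalized networks with admissible activations, the answer has three parts.

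1. Over $\mathbb C$, with pooling, it is the signed number of networks that fit $D$ generic labeled samples. It is also the exact minimum of their unsigned number over activations and generic data.
2. Over $\mathbb R$, it gives the parity of that number. When it is odd, the dimension of the moduli space is exactly the capacity.
3. The relations that compute it forbid continuous homogeneous learning beyond the largest fan-in.

Our proofs rely on the equivariance of the activations and on having one output and no biases. They do not cover ReLU. Removing these restrictions requires control of the networks that vanish on a whole data set, which we leave for future work.

## Appendix A. Example of even degree

Let $Q$ have two input vertices joined to a hidden vertex $u$, together with the edges $u\to v$, $u\to o$ and $v\to o$. Then $D=3$ and $\deg Q=2$.

**Real weights.** Let $p=1$, $f_u(z)=\tanh(\eta z)$ with $\eta>0$, and $f_v=\tanh$. The normalized network functions are
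$$c_1a+c_2\tanh a,\qquad a=\tanh\big(\eta(\alpha x_1+\beta x_2)\big),\qquad\alpha^2+\beta^2=1 ,$$
so $f$ is admissible. Take the samples $(1,0),(0,1),(2,4)$ and the labels $y=(2,-1,12)$. Put $z=(\alpha,\beta,2\alpha+4\beta)$ and $A=\tanh(\eta z)$, with functions applied to each coordinate. A fit would make $\det[A,\tanh A,y]$ vanish. However, uniformly on the circle,
$$\det[A,\tanh A,y]=-\tfrac13\eta^4\det[z,z^3,y]+O(\eta^6),$$
and
$$\begin{aligned}\det[z,z^3,y]&=6\big(\alpha^4+8\alpha^3\beta+32\alpha^2\beta^2+44\alpha\beta^3+20\beta^4\big)\\&=6\big((\alpha+\beta)^2(\alpha+3\beta)^2+10(\alpha+\beta)^2\beta^2+\beta^4\big)>0 .\end{aligned}$$
For small $\eta$, this labeled data set and all nearby ones have no fit.

**Complex weights.** Let $p=1$, $f_u(z)=z$ and $f_v(z)=|z|^2z$. This architecture is admissible. Three samples $X_i$ near $(1,0),(0,1),(-1,-1)$ satisfy a relation $\sum c_iX_i=0$ with all $c_i$ near $1$. The $|c_i|$ are the sides of a triangle, so there are numbers $z_i$ of modulus one with $\sum c_iz_i=0$. Hence some normalized linear form $z$ has the same modulus $r$ on all three samples. The network $z(|z|^2-r^2)$ vanishes on all of them. This open set of data sets is not detecting, so Lemma 5.2 needs $p\ge2$ over $\mathbb C$.
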